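# The Price of Lunch: Emulating Epistemic Actions with Bounded Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who pay for information with attention learn one yes/no answer at a time. We ask which epistemic states they can reach, and at what price, in the No Free Lunch framework of Belardinelli and Rendsvig. We assume finite S5 states, at least two agents, commonly known budgets, and freely chosen information sources. Take a postcondition-free action of Dynamic Epistemic Logic that gives agent $i$ at most $2^{n_i}$ possible observations. We show that its outcome on any given state can be reached, up to bisimulation, with $n_i+3$ units of attention for each $i$, and with $n+2$ units if every $n_i$ equals $n$. For two agents the constant $2$ is optimal: if one agent has only $n+1$ units, the other may need $2^{n-3}$. For two agents we also show that the plan must in general depend on the state.

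## 1 Introduction

*Epistemic planning* searches for actions that bring about a desired distribution of knowledge [6]. In *Dynamic Epistemic Logic* (DEL) [1], a single action may hand each agent an arbitrarily detailed observation. Belardinelli and Rendsvig [4] make agents pay for what they observe. In their *No Free Lunch* (NFL) actions, each agent puts one question to an information source, and every non-trivial question consumes attention. They prove that planning with NFL actions is decidable. They also emulate every DEL action without postconditions by an attention action, but that emulation spends no attention and in general lies outside NFL.

This leaves a question: *which DEL updates remain available when agents must pay, and what do they cost?*

Counting suggests that one of $2^n$ observations should cost $n$ answers. However, an information source has no memory. Its preconditions are formulas, so it cannot refer to an earlier answer that has left no mark on anybody's knowledge. For example, suppose that one of $1024$ lottery tickets wins. Agent $a$ is to be shown one losing ticket, while $b$ learns only that this happens. Ten bits describe the ticket. Yet if $b$ has no attention, $a$ needs $1023$ units. If $b$ has one unit, $a$ needs only ten, although $b$ ends up knowing nothing about the tickets.

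Sec. 2 presents the framework and the counting bound. Throughout, states are finite and S5, budgets are commonly known, and the planner may choose any NFL actions, including their costs.

Sec. 3 shows that the counting bound is correct up to an additive constant. Each agent needs at most two extra units when all have the same bound on their observations, and at most three otherwise. These constants do not depend on the state, the action or the number of agents. The extra units buy temporary higher-order uncertainty, which serves the source as memory. It follows that the attention needed for an achievable goal is bounded in terms of the goal alone.

Sec. 4 gives lower bounds for two agents. It proves the claims about the lottery and shows that one extra unit does not suffice. It also exhibits a six-event action that no fixed NFL plan emulates on all states. Sec. 5 concludes.

As far as we know, the attention cost of emulation has not been studied before. Besides [4], the closest works concern which updates can be built at all. Van Ditmarsch and French [9] relate the updates of finite models to their refinements, and Hales [14] synthesizes an action from a goal. French, Hales and Tay [13] generate action models, up to a given modal depth, using tests, choice, composition and nested learning operators. None of these bounds what an agent observes in one step. Van Ditmarsch and Kooi [10] decompose actions with postconditions by storing information in fresh atoms, which NFL actions cannot do. Dolgorukov and Gladyshev [11] give a logic of paid queries. The logics of attention in [7,2,3] describe what agents attend to, without a budget that is used up.

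Two proofs are sketched in the main text and given in full in the Proof Appendix.

## 2 States, Actions and Budgets

### 2.1 Language and States

Let $I$ be a finite set of at least two *agents* and $\Phi$ a countably infinite set of *atoms*. Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi ,$$
and $\hat K_i$ abbreviates $\neg K_i\neg$.

**Definition 1.** A *model* $M=(W,R,V)$ has a finite non-empty set of worlds $W$, an equivalence relation $R_i$ for each agent, and a valuation $V$. A *state* $(M,w)$ adds an actual world. A *budget* is a map $\beta:I\to\mathbb N$.

A state with a budget is an attention state in the sense of [4] in which $i$ has attention $\beta_i$ at every world. We take the attention bound of [4] to be at least $\max_i\beta_i$.

An *$i$-class* is a class of $R_i$, and $R_i[S]$ is the union of the $i$-classes that meet $S$. A *homomorphism* preserves the relations and the truth values of atoms. A *bounded morphism* is a homomorphism whose graph is a bisimulation. A model is *contracted* if no two of its worlds are bisimilar. A set of worlds is *definable* if it is the extension of a formula.

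We use three standard facts about finite models (see [5]).

- **(D1)** A set is definable iff it is closed under bisimilarity. So a model is contracted iff each of its worlds is definable, and then every set is definable.
- **(D2)** Definable sets are closed under Boolean operations and under $S\mapsto R_i[S]$.
- **(D3)** If $S$ is definable, then so is every set that is definable in the submodel on $S$.

### 2.2 Epistemic Actions and No Free Lunch Actions

**Definition 2.** An *epistemic action* $X=(E,Q,pre,e)$ has a finite set of events $E$, an equivalence relation $Q_i$ on $E$ for each agent, a precondition for each event, and an actual event $e$. Its *width for $i$* is the number of $Q_i$-classes.

$X$ is *applicable* to $(M,w)$ if $M,w\vDash pre(e)$. The *update* $(M,w)^X$ then has the worlds $(v,f)$ with $M,v\vDash pre(f)$. Relations are taken componentwise, $(v,f)$ has the valuation of $v$, and $(w,e)$ is actual.

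Thus our epistemic actions have no postconditions.

**Definition 3** (after [4, Defs. 7–9]). An *NFL action* is an epistemic action together with a *question* $\theta_i$ and a cost function $c_i$ for each agent. Questions are formulas. Costs are natural numbers, with $c_i(\top)=0$ and $c_i(\varphi)>0$ for every other $\varphi$.

Under budget $\beta$, the update is computed as in Def. 2, with $Q_i$ replaced as follows. If $c_i(\theta_i)>\beta_i$, it is replaced by $E\times E$. Otherwise it is replaced by the equivalence relation generated by $Q_i$ and the pairs $(f,f')$ such that
$$pre(f)\vDash\theta_i\iff pre(f')\vDash\theta_i .$$
The new budget of $i$ is $\max\{0,\beta_i-c_i(\theta_i)\}$.

Two conventions ensure that updates are again S5 models. We compare answers symmetrically, as is done in the proof of [4, Prop. 20], and we close the resulting relation under transitivity. The actions we construct never need this closure. Preconditions and questions may also contain the attention atoms of [4]. Under a budget, each such atom has the same truth value at all worlds.

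**Definition 4.** A state is *attainable from $(M,w)$ within $\beta$* if it is bisimilar to the result of some finite sequence of NFL actions applicable to $(M,w)$, starting with budget $\beta$. The remaining attention is disregarded.

Updates preserve bisimilarity, so we may always take $M$ connected and contracted.

### 2.3 Signals and Rounds

**Definition 5.** A *signal model over $M$* is a non-empty set $U\subseteq W\times\prod_{i\in I}S_i$, for finite sets $S_i$ of *signals*. The world $(w,s)$ *lies over* $w$ and has the valuation of $w$. Two worlds $(w,s)$ and $(v,t)$ are $i$-related iff $wR_iv$ and $s_i=t_i$. The worlds over $w$ form the *fibre* of $w$.

A *round* for $J\subseteq I$ is given by formulas $\varphi_s$ for $s\in\{0,1\}^J$. It replaces $M$ by the signal model $\{(w,s):M,w\vDash\varphi_s\}$, with some actual world over the old one. The agents in $J$ *take part*. The others receive the empty signal.

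A round for $\emptyset$ is a public announcement. A sequence of rounds yields a signal model over the initial model, with bit strings as signals.

Every update $(M,w)^X$ is bisimilar to a signal model whose signals for $i$ are the $Q_i$-classes: send each event to its tuple of classes. Conversely, by (D1), every signal model over a contracted $M$ is an update by an action of width at most $|S_i|$ for each $i$.

**Lemma 6.** *A state is attainable from $(M,w)$ within $\beta$ iff it is bisimilar to the result of a sequence of rounds in which each $i$ takes part at most $\beta_i$ times.*

*Proof.* In an NFL update, each agent's relation on events has at most two classes. Let $J$ be the set of agents for whom it has two. Each of them spends at least one unit. Numbering the classes gives every event a vector $s\in\{0,1\}^J$. Let $\varphi_s$ be the disjunction of the preconditions of the events with vector $s$, with attention atoms replaced by their truth values. Replacing events by their vectors is a bounded morphism from the update onto the result of this round. Note that $J$ and the $\varphi_s$ depend only on the action and the budget.

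Conversely, consider a round for $J$ on $M$. If $J=\emptyset$, use a single event and let all agents ask $\top$. Otherwise choose states $z_s$, for $s\in\{0,1\}^J$, that are bisimilar neither to each other nor to any world of $M$. Long alternating chains for two agents provide infinitely many candidates. Apply (D1) to the disjoint union of all these models. It gives formulas $\psi_s$ such that $\psi_s$ agrees with $\varphi_s$ on $M$, and holds at $z_t$ iff $t=s$.

Take the events $s\in\{0,1\}^J$ with $pre(s)=\psi_s$. Let each $Q_i$ be the identity, and let every question other than $\top$ cost $1$. Agents outside $J$ ask $\top$, and $i\in J$ asks $\theta_i=\bigvee_{s_i=1}\psi_s$. If $s_i=1$, then $\psi_s\vDash\theta_i$. If $s_i=0$, then $z_s$ shows that $\psi_s\nvDash\theta_i$. So this NFL action performs the round, at cost $1$ to each agent in $J$. ∎

**Corollary 7.** *Every state attainable from $(M,w)$ within $\beta$ is bisimilar to $(M,w)^X$ for an epistemic action $X$ of width at most $2^{\beta_i}$ for each $i$.*

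*Proof.* Take $M$ contracted. By Lemma 6, the state is bisimilar to a signal model with at most $2^{\beta_i}$ signals for $i$. ∎

## 3 Emulation Results

We now prove approximate converses to Corollary 7. They rest on the following consequence of (D1).

**(R)** Let $U$ and $U'$ be signal models over $M$ with bit strings as signals. Suppose that $U$ is contracted, and that deleting the last bit of each agent in $J$ maps $U'$ into $U$. Then $U'$ arises from $U$ by a round for $J$.

We will therefore grow a model that contains the desired update, keeping it contracted at every stage. A final announcement removes the rest. At each stage, the actual world is the truncation of the final actual world.

### 3.1 Scaffolds

Fix a connected, contracted model $M$. If $M$ has one world, then all its updates are bisimilar to it. So assume it has at least two. Then some atom $p$ is true at one world and false at another.

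In any model, let $\delta(u)$ be the distance from $u$ to the nearest $p$-world along $\bigcup_iR_i$. For a class $C$ of $M$, let $\delta(C)=\min_{w\in C}\delta(w)$. Let $\Delta$ be the largest value of $\delta(C)$ over all classes of all agents.

Choose an agent $g$ and a $\neg p$-world $x$ whose $g$-class has value $\Delta$. If $\Delta>0$, any world of a maximizing class will do. If $\Delta=0$, any agent and any $\neg p$-world will do. Fix a second agent $h\neq g$.

At *level* $m\ge1$, a signal consists of a *type* of $m$ bits followed by a *suffix*, whose length depends only on the agent. We identify numbers with binary strings of the appropriate length. For $\sigma<2^{m-1}$, we call $0\sigma$ a *body type* and $1\sigma$ a *tail type*. If $m\ge2$, each body type is either *real*, $\mathsf r_\gamma=00\gamma$, or *junk*, $\mathsf j_\gamma=01\gamma$. The number $\gamma<2^{m-2}$ is its *colour*. An *$(i,\gamma)$-beacon* is a world in which $i$ has type $\mathsf j_\gamma$ and all other agents have type $\mathsf r_\gamma$.

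**Definition 8.** A *body* of level $m$ is a signal model $B$ over $M$ that uses only body types and satisfies (B1), and also (B2) and (B3) if $m\geq2$.

- **(B1)** No fibre is empty. If $(w,s)\in B$ and $wR_iv$, then some $(v,t)\in B$ has $t_i=s_i$.
- **(B2)** In each world at most one agent has a junk type. If its colour is $\gamma$, then all other agents have colour at least $\gamma$.
- **(B3)** Each fibre contains $(i,\gamma)$-beacons for all $i$ and $\gamma$. If agent $k$ has in a world $u$ the type that she has in $(i,\gamma)$-beacons, then $u$ is $k$-related to an $(i,\gamma)$-beacon in its fibre.

The *scaffold* $U(B)$ consists of $B$ and a *tail*, made of the following worlds over $x$. Signals of tail type always have an all-zero suffix.

- In the *tip*, every agent has type $10\cdots0$.
- In the *link* $(s,\tau)$, agent $g$ has signal $s$ and every other agent has type $1\tau$. There is such a link whenever $s$ is a signal of $g$ that occurs in $B$ over $x$, its type is $0\sigma$, and $\tau\in\{\sigma,\sigma+1\}$ with $\tau<2^{m-1}$.

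The tail is a chain of the kind familiar from coordinated attack [12]. Positions along it name the types of $g$ over $x$. The beacons pass these names on to the other agents and fibres.

**Lemma 9.** *In $U(B)$, each fibre of $B$ is definable, and so is the set of worlds in which a given agent has a given type. If moreover each world of $B$ is definable, then $U(B)$ is contracted.*

*Proof.* **The tail.** The projection $U(B)\to M$ is a homomorphism, and by (B1) its restriction to $B$ is a bounded morphism. Hence $\delta(w,s)=\delta(w)$ for all $(w,s)\in B$. By (B1), the $h$-class of any body world therefore contains a world with $\delta\le\Delta$.

The atom $p$ is false throughout the tail. A path can leave the tail only by a $g$-step, to a body world over the $g$-class of $x$. So $\delta>\Delta$ on the tail. The $h$-class of a tail world lies in the tail. Hence
$$B=R_h[\{u:\delta(u)\le\Delta\}],$$
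and both $B$ and the tail are definable by (D2).

**The fibres.** $M$ is contracted and $B\to M$ is a bounded morphism. So each fibre $F_w$ of $B$ is definable in $B$, and by (D3) in $U(B)$.

**Types in the tail.** The tip is definable, as it is the only tail world outside $R_g[B]$. Let $H_\tau$ be the set of tail worlds in which $h$ has type $1\tau$. Let $G_\sigma$ be the set of links in which $g$ has type $0\sigma$, and let $G_{-1}$ consist of the tip. Then
$$H_0=R_h[G_{-1}],\qquad G_\sigma=R_g[H_\sigma\setminus G_{\sigma-1}]\setminus B,\qquad H_{\sigma+1}=R_h[G_\sigma\setminus H_\sigma].$$
The last equation uses that every body type of $g$ occurs over $x$, by (B1) and (B3). So all these sets are definable, and with them all types in the tail.

**Types in the body.** Call $(i,w)$ *settled* if, for each type, the worlds of $F_w$ in which $i$ has that type form a definable set. The sets $F_x\cap R_g[G_\sigma]$ settle $(g,x)$. If $(i,w)$ is settled and $wR_iv$, then $(i,v)$ is settled: by (B1), it suffices to apply $R_i[\cdot]$ and intersect with $F_v$.

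Now let $(i,w)$ be settled and $k\ne i$. We show that $(k,w)$ is settled. This is trivial if $m=1$. Otherwise take $u\in F_w$, and consider the types that $i$ has in the worlds of $F_w$ that are $k$-related to $u$. By (B2) and (B3):

- If $k$ has type $\mathsf r_\gamma$ in $u$, then they include junk types, and the largest junk colour is $\gamma$.
- If $k$ has type $\mathsf j_\gamma$ in $u$, then they are all real, and the least colour is $\gamma$.

These conditions are mutually exclusive and definable by (D2), so $(k,w)$ is settled. As $M$ is connected, all pairs are settled.

For the last claim, let $u\in B$ be a world over $x$ in which $g$ has signal $s$. The link $(s,\tau)$ is the only member of $H_\tau\cap R_g[\{u\}]$, so it is definable if $u$ is. ∎

### 3.2 The Price of an Update

**Theorem 10.** *Let $X$ be an epistemic action applicable to $(M,w)$, of width at most $2^n$ for every agent. Then $(M,w)^X$ is attainable from $(M,w)$ with budget $n+2$ for every agent.*

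*Proof.* We use empty suffixes. Let $B_1$ have one world over each world of $M$, in which all agents have type $0$. For $m\ge2$, let $B_m$ contain, over each world of $M$, all tuples of real types and all beacons of level $m$. Each $B_m$ is a body, and its worlds are determined by their fibres and types. By Lemma 9, each $U(B_m)$ is contracted.

Deleting every agent's last bit maps $U(B_1)$ onto $M$, and $B_{m+1}$ onto $B_m$. It maps the tip to the tip. On links it acts by
$$(\sigma,\tau)\mapsto(\lfloor\sigma/2\rfloor,\lfloor\tau/2\rfloor),$$
which preserves the condition $\tau\in\{\sigma,\sigma+1\}$ and reaches every link. So it maps $U(B_{m+1})$ onto $U(B_m)$. By (R), $n+2$ rounds for $I$ produce $U(B_{n+2})$.

This model has $2^n$ real types for each agent, in every combination over every world of $M$. It therefore contains a copy of the signal model of $(M,w)^X$. As it is contracted, a round for $\emptyset$ restricts it to that copy. Apply Lemma 6. ∎

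An agent who observes little need not pay for the observations of others.

**Theorem 11.** *Let $X$ be an epistemic action applicable to $(M,w)$, of width at most $2^{n_i}$ for each $i$. Then $(M,w)^X$ is attainable from $(M,w)$ within the budget $\beta_i=n_i+3$.*

*Proof sketch.* Three rounds build a scaffold of level $3$, and all later bits go into suffixes. Let $a$ and $b$ have the largest and second largest $n_i$. While both take part, the beacons in each fibre form chains that name the suffixes. Afterwards, each further bit of $a$ is recorded by the presence or absence of a spare world in her class. If the spare worlds run out, she already has as many signals as she can use, up to bisimulation. See the Proof Appendix. ∎

Both proofs end with a free announcement. Belardinelli and Rendsvig single out the NFL actions in which $\bigvee_{e\in E}pre(e)$ is valid, so that not even announcements are free. This restriction costs little.

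**Corollary 12.** *With one more unit for each agent, Theorems 10 and 11 hold for NFL actions in which $\bigvee_{e\in E}pre(e)$ is valid.*

*Proof.* Replace the final announcement by a round for $I$ in which all agents receive $1$ on the announced set and $0$ elsewhere. The component of the actual world is the same as after the announcement. Now every world has a successor in every round, as all our truncation maps are onto. In the actions from Lemma 6 we may therefore add the disjunct $\neg\bigvee_s\psi_s$ to the precondition of the all-zero event. This changes neither the questions nor the update. ∎

### 3.3 The Price of a Goal

However large the initial state, an achievable goal needs only a bounded amount of attention.

**Corollary 13.** *Let $\varphi$ be a formula without attention atoms, of modal depth $d$ and with $m$ subformulas of the form $K_i\psi$. Suppose that some sequence of epistemic actions leads from $(M,w)$ to a state satisfying $\varphi$. Then some sequence of NFL actions does so with budget $\lceil d\log_2(m+1)\rceil+2$ for every agent.*

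*Proof.* Take $M$ contracted. The state $(M',w')$ that is reached has a homomorphism to $(M,w)$. We use the standard selection of a tree of witnesses (cf. [15]).

Label the root with $w'$. Consider a node of depth less than $d$ that is not an $i$-child, and a subformula $K_i\psi$ that fails at its label. Give the node an $i$-child, labelled by an $i$-related world where $\psi$ fails. An $i$-class of the tree consists of a node that is not an $i$-child, together with its $i$-children. Valuations come from the labels.

By induction on formulas, a node of depth $k$ agrees with its label on all subformulas of depth at most $d-k$. For $K_i\psi$, note that the node's $i$-class has $i$-related labels and depths at most $k+1$, and that it contains a witness if the formula fails. So the root satisfies $\varphi$.

The tree has at most $(m+1)^d$ nodes. Send each node to its image in $M$ together with its tuple of classes. This is a bounded morphism onto a signal model with at most $(m+1)^d$ signals for each agent. Apply Theorem 10. ∎

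## 4 Limits of Emulation

In this section, $I=\{a,b\}$.

### 4.1 One Agent's Attention as Another's Resource

Consider a sequence of rounds on $M$, and fix an $a$-class $C$ of $M$. At each stage, the *trace* of a signal $s$ of $a$ is the set of pairs $(w,u)$ such that $w\in C$ and $(w,s,u)$ is a world. Here $u$ is a signal of $b$. We consider only non-empty traces. Given distinct traces $F_1,\dots,F_r$ at the final stage, call a trace at any stage *heavy* if it contains the truncations of two of them.

**Lemma 14.** *If each stage has at most $c\geq 1$ heavy traces, then $a$ takes part in at least $(r-1)/c$ rounds.*

*Proof.* If two signals have the same trace, then exchanging them over $C$ is an automorphism of the current model. So the next round treats them alike, and their extensions have the same traces. Each trace thus gives rise to at most two traces, and to at most one if $a$ does not take part.

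For each trace after stage $0$, choose one trace that gives rise to it. This yields a tree, whose root is the only trace at stage $0$. The subtree spanned by the root and $F_1,\dots,F_r$ has $r-1$ branching nodes. Each of them is heavy, and is followed by a round in which $a$ takes part. ∎

We can now treat the lottery. Let $k=2^n$ with $n\geq1$. Let $M$ have worlds $1,\dots,k$, which neither agent can distinguish, with $p_l$ true only at $l$. Let $X$ have events $1,\dots,k$ with $pre(l)=\neg p_l$. Agent $a$ distinguishes all events and $b$ none. World $1$ and event $2$ are actual.

**Proposition 15.** *If $\beta_b=0$, then $(M,1)^X$ is attainable from $(M,1)$ iff $\beta_a\ge2^n-1$. If $\beta_b=1$, then $\beta_a=n$ suffices.*

*Proof.* Let $\beta_b=0$. Then traces are subsets of $W$, and $b$'s relation stays universal. So each set $W\setminus\{l\}$ must be a final trace. Only $W$ contains two of these sets, and Lemma 14 gives $\beta_a\ge k-1$. For sufficiency, split the trace $W$ into $W$ and $W\setminus\{l\}$ for $l=1,\dots,k-2$, and then into the last two sets. Every stage is contracted, as its traces are distinct.

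Let $\beta_b=1$. In a round for $b$, allow bit $0$ everywhere and bit $1$ everywhere except at world $k$. Then perform $n$ rounds for $a$. In the $l$-th, allow bit $0$ everywhere, and bit $1$ everywhere except at the worlds over $l$ in which $b$ has bit $1$.

At every stage, $b$'s bit is $1$ iff $K_b\neg p_k$ holds, and $a$'s $l$-th bit is $0$ iff $\hat K_a(p_l\wedge K_b\neg p_k)$ holds. So every stage is contracted. A final announcement keeps only $b$'s bit $0$, and removes world $l$ from the $l$-th of $a$'s $k$ classes. ∎

The same exponential gap occurs just below the budget of Theorem 10.

**Theorem 16.** *Let $I=\{a,b\}$ and $n\ge3$. There are a two-world state $(M,x)$ and an applicable epistemic action $X$, with propositional preconditions and width at most $2^n$ for both agents, with the following property. If $(M,x)^X$ is attainable from $(M,x)$ within $\beta$ and $\beta_b\le n+1$, then $\beta_a\ge2^{n-3}$.*

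*In particular, for two agents and $n\ge6$, the budget $n+2$ in Theorem 10 cannot be lowered.*

*Proof.* **The action.** Let $k=2^n$. The model $M$ has a $p$-world $x$ and a $\neg p$-world $y$, which only $a$ distinguishes. The events of $X$ are the pairs $(l,m)$ with
$$0\le l\le k-2,\qquad 0\le m\le k-1,\qquad m\notin\{l,l+1\}.$$
Agent $a$ observes $l$ and agent $b$ observes $m$. The precondition is $\neg p$ if $m=0$, and $\top$ otherwise. The actual event is $(0,2)$.

In the updated model $N$, let $B_m$ be the $b$-class with observation $m$, and let $A_l$ be the $a$-class over $y$ with observation $l$. Any two $A_l$ meet a common $B_m$, and each $B_m$ meets some $A_l$. So $N$ is connected. Each $B_m$ with $m\ge1$ meets both fibres.

Every $B_m$ is definable. Indeed, $K_b\neg p$ defines $B_0$. Writing $N_y$ for the fibre of $y$ and $A_{-1}=\emptyset$, we have for $m\le k-2$
$$A_m=N_y\setminus(R_a[B_m]\cup A_{m-1}),\qquad B_{m+1}=N\setminus(R_b[A_m]\cup B_m).$$

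**The first round.** Take a shortest sequence of rounds that attains $(M,x)^X$ within $\beta$. It is not empty. The state after its first round is not bisimilar to $(M,x)$, since otherwise that round could be omitted. So some $b$-class of that state misses a fibre, say the fibre of $z\in\{x,y\}$. Another $b$-class meets both fibres, since this holds at the final stage.

Thus $b$ takes part in the first round, and all worlds over $z$ give her the same first bit. Let $Z$ be the set of all strings of her final signal length that begin with this bit. Since $\beta_b\le n+1$, we have $|Z|\le k$.

**The final stage.** Each $b$-class in the component of the actual world corresponds under bisimilarity to exactly one $B_m$. Call $m$ the *kind* of its signal. Every kind $1,\dots,k-1$ occurs, and all signals of these kinds lie in $Z$. Call a string in $Z$ *unique* if it has a kind $m\geq1$ that no other string has. As $|Z|\le k$, at most two strings in $Z$ are not unique.

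Consider traces for the $a$-class $\{z\}$, viewed as sets of signals of $b$. For each even $l\le k-2$, bisimilarity gives a final trace $F_l\subseteq Z$ that contains a signal of kind $m\geq1$ iff $m\notin\{l,l+1\}$. These $k/2$ traces are distinct, and the union of any two contains every unique string.

After stage $0$, a heavy trace therefore consists of truncations of strings in $Z$, and contains the truncations of all unique strings. This leaves at most four heavy traces at each stage. By Lemma 14, $\beta_a\ge(k/2-1)/4$. As $k/8$ is an integer, $\beta_a\ge k/8$. ∎

### 4.2 No Uniform Emulation

The emulations in [4] work on all states at once, while ours depend on the state. For NFL actions this cannot be avoided.

**Theorem 17.** *Let $I=\{a,b\}$. There is an epistemic action $X$ with six events and propositional preconditions such that the following holds. For every budget and every finite sequence of NFL actions, there is a state $(M,w)$ to which $X$ is applicable and on which the sequence does not produce a state bisimilar to $(M,w)^X$, whichever actual events are chosen.*

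*Proof sketch.* The events of $X$ form a hexagon. On a long chain, formulas built from atoms, $\wedge$ and $\hat K_i$ can track the position in the hexagon from one end to the other. Far from the marked end, a fixed sequence of rounds acts as a product of subsets of $\{0,1\}^2$. Within a connected part of such a product, these formulas cannot track a position. See the Proof Appendix. ∎

This action has width $3$, so on any single state four units for each agent suffice to reach its outcome.

## 5 Final Remarks

With freely chosen sources and enough attention, NFL actions reach exactly the states that DEL actions without postconditions reach, up to bisimulation. Corollary 7 and Theorem 11 determine the price to within three units for each agent. Just below this price, agents depend heavily on one another: one unit taken from one agent may cost the other exponentially many.

Two features of the framework matter for our upper bounds. First, every question may be priced at one unit, however long it is. Second, an event may leave a question open, in that its precondition entails neither the question nor its negation. If every event settled every question, the answers would be determined by the world, and no round could increase the number of worlds.

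Some questions remain. We do not know whether the constant $3$ in Theorem 11 can be lowered to $2$. The lower bounds of Sec. 4 are proved for two agents only. Finally, our preconditions have unbounded modal depth, and it would be interesting to know the price of an update when this depth is fixed.

## Proof Appendix

**Theorem 11.** *Let $X$ be an epistemic action applicable to $(M,w)$, of width at most $2^{n_i}$ for each $i$. Then $(M,w)^X$ is attainable from $(M,w)$ within the budget $\beta_i=n_i+3$.*

*Proof.* Take $M$ as in Sec. 3.1. Choose distinct agents $a,b$ with $n_a\ge n_b\ge n_i$ for all other $i$. For $0\le t\le n_a$ we define a body $D_t$ of level $3$, in which the suffix of $i$ has length $\min\{t,n_i\}$. The body types are $\mathsf r_0,\mathsf r_1,\mathsf j_0,\mathsf j_1$.

**The bodies for $t\le n_b$.** Over each world of $M$, let $D_t$ contain the following worlds.

1. *Target worlds:* all agents have type $\mathsf r_0$. Suffixes are arbitrary.
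2. *Spare worlds:* $b$ has type $\mathsf r_1$ and all others have type $\mathsf r_0$. Suffixes are arbitrary.
3. For all $i$ and $\gamma$, the $(i,\gamma)$-beacons in which $a$ has a suffix $\sigma<2^t$, agent $b$ has a suffix $\tau\in\{\sigma,\sigma+1\}$ with $\tau<2^t$, and all other suffixes are initial segments of $\sigma$.
4. Three *anchors:* $b$ has type $\mathsf r_0$, $\mathsf r_1$ or $\mathsf j_0$, and all others have type $\mathsf r_1$. All suffixes are zero.

The types in a world determine which item it falls under.

**The bodies for $t>n_b$.** For each $a$-class $C$ of $M$, enumerate
$$Y_C=C\times\prod_{i\ne a}\{0,1\}^{n_i}=\{y_1,\dots,y_{|Y_C|}\}.$$
A world over $v\in C$ has a *datum* in $Y_C$, namely $v$ together with the suffixes of the agents other than $a$.

We obtain $D_t$ from $D_{n_b}$ by appending an *extension* $z\in\{0,1\}^{t-n_b}$ to $a$'s suffix. For a world over $C$, we use every $z$ that satisfies the following rules.

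- If $a$'s type is not $\mathsf r_0$, then $z$ is all zero.
- $z_l=0$ for all $l>|Y_C|$.
- If the world is spare and has datum $y_l$ with $l\le t-n_b$, then $z_l=0$.

**Each $D_t$ is a body.** Condition (B2) is immediate. Suppose a signal of agent $k$ occurs over $v$. Then it occurs over every world $k$-related to $v$, in an $(i,\gamma)$-beacon for each $(i,\gamma)$ that gives $k$ the right type. This yields (B1) and (B3).

**Each $U(D_t)$ is contracted.** By Lemma 9, fibres and types are definable. Fix a fibre $F$ of $D_t$ and a pair $(i,\gamma)$, and let $P$ be the set of $(i,\gamma)$-beacons in $F$. Let $P(\sigma,\tau)$ consist of those in which $a$'s suffix, without its extension, is $\sigma$, and $b$'s suffix is $\tau$.

The set $P(0,0)$ is definable. If $(i,\gamma)\ne(b,1)$, it consists of the members of $P$ that are $b$-related to an anchor in $F$. If $(i,\gamma)=(b,1)$, let $P'$ be the set of members of $P$ that are $a$-related to an anchor in $F$. These are the members with $\sigma=0$, and $P(0,0)=P\setminus R_b[P\setminus P']$.

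All other sets $P(\sigma,\tau)$ are then definable, since
$$P(\sigma,\sigma+1)=\big(P\cap R_a[P(\sigma,\sigma)]\big)\setminus P(\sigma,\sigma),$$
$$P(\sigma+1,\sigma+1)=\big(P\cap R_b[P(\sigma,\sigma+1)]\big)\setminus P(\sigma,\sigma+1).$$

As $(i,\gamma)$ and $\sigma$ vary, the sets $F\cap R_k[P(\sigma,\sigma)]$ identify the signal of each agent $k$, apart from $a$'s extension. In particular, the spare worlds with a given datum form a definable set.

The bit $z_l$ of a world over $C$ can be non-zero only if $a$ has type $\mathsf r_0$ and $l\le|Y_C|$. In that case, $z_l=0$ iff the world is $a$-related to a spare world with datum $y_l$. So every world of $D_t$ is definable, and $U(D_t)$ is contracted by Lemma 9.

**The rounds.** Two rounds for $I$ produce $U(B_2)$, as in Theorem 10. Deleting every agent's last bit maps $U(D_0)$ onto $U(B_2)$. Deleting the last bit of each agent with $n_i>t$ maps $U(D_{t+1})$ onto $U(D_t)$. On beacons this is the same halving that was applied to links in Theorem 10 if $t<n_b$, and the shortening of an extension otherwise. By (R), we reach $U(D_{n_a})$ with each $i$ taking part $n_i+3$ times.

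**The final announcement.** Let $T\subseteq W\times\prod_i\{0,1\}^{n_i}$ be the signal model of $(M,w)^X$. For an $a$-class $C$ and a signal $s$ of $a$, define the *section*
$$T_{C,s}=\{(v,u)\in Y_C:(v,s,u)\in T\}.$$
There are at most $\min\{2^{n_a},2^{|Y_C|}\}$ distinct sections over $C$. The target worlds of $D_{n_a}$ over $C$ combine every datum with each of
$$2^{\,n_b+\min\{n_a-n_b,\,|Y_C|\}}\ \ge\ \min\{2^{n_a},2^{|Y_C|}\}$$
suffixes for $a$. So we may code the sections over $C$ injectively by such suffixes.

Map $(v,s,u)\in T$, with $v\in C$, to the target world with datum $(v,u)$ in which $a$'s suffix codes $T_{C,s}$. This is a homomorphism, and we claim that it is a bounded morphism onto its image. The back condition holds for $i\ne a$ because their signals are unchanged. For $a$, suppose the image of $(v,s,u)$ is $a$-related to that of $(v',s',u')$. Then $T_{C,s}=T_{C,s'}$. So $(v',s,u')$ belongs to $T$, is $a$-related to $(v,s,u)$, and has the same image as $(v',s',u')$.

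A round for $\emptyset$ restricts $U(D_{n_a})$ to this image. Apply Lemma 6. ∎

**Theorem 17.** *Let $I=\{a,b\}$. There is an epistemic action $X$ with six events and propositional preconditions such that the following holds. For every budget and every finite sequence of NFL actions, there is a state $(M,w)$ to which $X$ is applicable and on which the sequence does not produce a state bisimilar to $(M,w)^X$, whichever actual events are chosen.*

*Proof.* **The action and the states.** The events of $X$ are the pairs $(l,m)\in\{1,2,3\}^2$ with $l\ne m$. Agent $a$ observes $l$ and agent $b$ observes $m$. The precondition of $(l,m)$ is $\bigwedge_{r\ne l}\neg q_r$, for atoms $q_1,q_2,q_3$. The actual event is $(1,2)$.

For odd $L$, let $M_L$ have worlds $v_1,v_2,v_3,1,\dots,L$, with $L$ actual. The atom $q_r$ holds only at $v_r$, and all other atoms are false. Put
$$C_0=\{v_1,v_2,v_3,1\},\qquad C_j=\{j,j+1\}\ \ (1\le j<L),\qquad C_L=\{L\}.$$
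Each $C_j$ is a class of agent $i_j$, where $i_j=a$ for even $j$ and $i_j=b$ for odd $j$. Each $\{v_r\}$ is a $b$-class.

**The update by $X$.** For $l\in\{1,2,3\}$ define
$$\chi^0_l=\hat K_aq_l,\qquad \chi^{j+1}_l=\bigwedge_{m\ne l}\hat K_{i_{j+1}}\chi^j_m .$$
We claim that in the update of $M_L$ by $X$, for all $j<L$:

- over $C_j$, the formula $\chi^j_l$ holds iff $i_j$ observes $l$;
- over the worlds $j+2,\dots,L$, it fails.

This is clear for $j=0$. For the induction step, take a world over $C_{j+1}$ in which $i_{j+1}$ observes $r$. Its $i_{j+1}$-class contains a world over $j+1$ in which $i_j$ observes $m$ iff $m\ne r$. Over $j+2$, the formula $\chi^j_m$ fails. So $\hat K_{i_{j+1}}\chi^j_m$ holds iff $m\ne r$, and $\chi^{j+1}_l$ holds iff $l=r$. The $i_{j+1}$-class of a world over $j+3,\dots,L$ lies over these same worlds, so $\chi_l^{j+1}$ fails there. This proves the claim.

Put $\chi=\chi^{L-1}_1$. The actual world $(L,(1,2))$ satisfies $\chi$, and the $b$-related world $(L,(3,2))$ does not. Hence $(M_L,L)^X\vDash\chi\wedge\neg K_b\chi$.

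**The update by a fixed sequence.** By the proof of Lemma 6, a budget and an NFL sequence determine a sequence of rounds, independently of the state. Give an agent the constant bit $0$ in the rounds in which she does not take part. Let $d$ be the sum, over all rounds, of the largest modal depth of a formula of the round. Choose an odd $L\ge d+4$. If the sequence is not applicable to $(M_L,L)$, we are done. Otherwise, let $U$ be its result, with actual world $(L,s)$.

Let $O$ be the one-world model in which all atoms are false. Each world $j\ge d+1$ of $M_L$ is $d$-bisimilar to $O$. A round whose formulas have depth at most $e\le r$ allows the same signals at $r$-bisimilar worlds, and leaves the corresponding successors $(r-e)$-bisimilar. So the signals occurring over $j$ are exactly those obtained by running the rounds on $O$.

Every world of every update of $O$ is bisimilar to $O$. These signals therefore form a product $H=\prod_tH_t$, where $H_t\subseteq\{0,1\}^2$ contains the pairs of bits that round $t$ allows at $O$.

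Call two pairs adjacent if they share $a$'s bit or $b$'s bit. Let $G_t$ be the component of $H_t$ that contains the actual pair, and let $G=\prod_tG_t$. Any member of $H$ that shares one agent's string with a member of $G$ lies in $G$.

In each $G_t$, some bit of $b$ occurs together with every bit of $a$ that occurs there. This is trivial if only one bit of $a$ occurs, and follows from connectedness otherwise. These bits form a string $c$ with $(u_a,c)\in G$ for all $u\in G$.

Let $(L,s')$ be any world $b$-related to $(L,s)$. Then $s'\in G$. For $u\in G$ put
$$f(L,u)=(L,s'),\qquad f(L-1,u)=(L-1,(s'_a,c)),\qquad f(L-2,u)=(L-2,(u_a,c)),$$
and let $f$ fix all other worlds of $U$.

The map $f$ is a homomorphism from $U$ to itself. It preserves fibres, and it changes the signal of $i_j$ over $C_j$ only for $j\ge L-2$. For such $j$, two $i_j$-related worlds over $C_j$ have their signals both in $G$ or both outside $G$. In the first case $f$ gives them the same signal for $i_j$, and in the second it fixes both.

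Homomorphisms preserve formulas built from atoms, $\wedge$ and $\hat K_i$. As $f(L,s)=(L,s')$, if $\chi$ holds at $(L,s)$ then it holds at $(L,s')$. Thus $U,(L,s)\vDash\chi\to K_b\chi$, and this state is not bisimilar to $(M_L,L)^X$. ∎
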